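# Uniform CSP Parameterized by Solution Size is Tractable or W[1]-complete for Every Minor-Closed Language over a Finite Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the Constraint Satisfaction Problem (CSP), parameterized by the number $k$ of variables with a value other than $0$, for infinite constraint languages over any fixed finite domain. A language is *minor-closed* if it is closed under permuting coordinates, identifying coordinates, and setting coordinates to $0$.

When the input lists the tuples of each relation, we show that every finite or minor-closed language is either W[1]-complete or solvable in time $f(k)\cdot N^{O(1)}$, where $N$ is the input length. The function $f$ is computable if the language is decidable. The dichotomies of Marx (2005) and of Bulatov and Marx (2014) cover only finite languages.

We then drop the list of tuples, and give each constraint by a decision diagram that is correct on the assignments with at most $k$ nonzero variables. We prove that every minor-closed language is again fixed-parameter tractable or W[1]-hard. Here algorithms and reductions may use advice that depends on the parameter.

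One algorithm solves all tractable cases of both problems. If it fails on an instance, then that instance supplies the gadgets for a hardness proof.

## 1 Introduction

Fix a finite domain $D$ with a distinguished element $0$. A *language* $\Gamma$ is a finite or infinite set of relations over $D$. A *constraint* is an expression $R(x_1,\dots,x_r)$ with $R\in\Gamma$, in which variables may repeat. A *solution* of a set of constraints is an assignment that satisfies all of them. The *size* of an assignment or tuple is its number of nonzero entries.

> **$p$-Size-CSP$(\Gamma)$**
>
> *Instance:* Variables, constraints over $\Gamma$, the list of tuples of each relation used, and $k\ge 0$.
> *Parameter:* $k$.
> *Problem:* Decide whether there is a solution of size exactly $k$.

That the listed relations belong to $\Gamma$ is a promise. We call the problem *tractable* if some algorithm solves it in time $f(k)\cdot N^{O(1)}$ for some function $f$, where $N$ is the input length.

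Majdoddin [13] proved that the problem is in W[1] even if $\Gamma$ contains all relations. So no language is harder than $p$-Clique, and it remains to find out which languages are easier.

A *minor* of a relation $R$ is a relation $R'$ defined by $R'(x_1,\dots,x_m)\Leftrightarrow R(y_1,\dots,y_r)$, where each $y_j$ is some $x_i$ or the constant $0$, and every $x_i$ is used. A language is *minor-closed* if it contains all minors of its relations. Closure under substituting nonzero constants is not required. Our first result is the following.

**Theorem 1.** *Let $\Gamma$ be a finite or minor-closed language over a finite domain. Then $p$-Size-CSP$(\Gamma)$ is tractable or W[1]-complete. If $\Gamma$ is decidable, then the function $f$ in the first alternative can be taken to be computable.*

The proof finds two sources of hardness. The first is a finite *obstruction*, of which there are four kinds (Definition 7). The second exists only in infinite languages. Let $\|R\|$ be the arity of $R$ times $|R|+1$. We call $\Gamma$ *wide* if there are $k$ and $\varepsilon>0$ such that infinitely many $R\in\Gamma$ have a minor with at least $\|R\|^{\varepsilon}$ tuples of size at most $k$.

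Over the Boolean domain the criterion is short. Following Marx [14], a Boolean relation $R$ is *weakly separable* if

- $x,\ y,\ x\wedge y\in R$ implies $x\vee y\in R$, and
- $x,y,z\in R$ with $x\le y\le z$ implies $x\oplus y\oplus z\in R$.

**Corollary 2.** *Let $\Gamma$ be a minor-closed Boolean language. Then $p$-Size-CSP$(\Gamma)$ is W[1]-complete if some relation of $\Gamma$ is not weakly separable, or if $\Gamma$ contains all members of one of the three families*
$$x_1+\dots+x_n=1,\qquad x_1+\dots+x_n=z,\qquad x_1+\dots+x_n=z=1\qquad(n\ge1).$$
*Otherwise it is tractable.*

Thus the only new Boolean source of hardness is the exactly-one constraint, which underlies $p$-Perfect-Code [3, 4]. For example, fix $m\ge2$ and take all Boolean relations defined by systems of linear equations modulo $m$. This language is minor-closed and weakly separable, and it omits the three families for $n>m$. Hence it is tractable.

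Yet parity constraints are W[1]-hard when they are written as equations [5]. The reason for the difference is that a list may consist mostly of tuples that are too large to matter. So we also classify the problem without this padding. A *decision diagram* is a layered acyclic automaton that reads the values of the variables of its scope in a fixed order.

> **$p$-Succinct-Size-CSP$(\Gamma)$**
>
> *Instance:* Variables, $k\ge0$, and decision diagrams. Each diagram is promised to agree with some constraint over $\Gamma$ on all assignments of size at most $k$.
> *Parameter:* $k$.
> *Problem:* Decide whether some assignment of size exactly $k$ is accepted by all diagrams.

**Theorem 3.** *Let $\Gamma$ be a minor-closed language over a finite domain. Then $p$-Succinct-Size-CSP$(\Gamma)$ is tractable or W[1]-hard, where the algorithm or the reduction receives advice that depends only on the parameter.*

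We claim only hardness here, since the language of all disjunctions gives the W[2]-hard problem $p$-Hitting-Set.

For lists of tuples, the criterion of Theorem 1 also applies without any closure assumption. The hard relations may then exist only at sparse sizes, so the hardness conclusion is weaker.

**Theorem 4.** *Let $\Gamma$ be any language over a finite domain. If $\Gamma$ has no obstruction and is not wide, then $p$-Size-CSP$(\Gamma)$ is tractable. Otherwise, its tractability implies that for infinitely many $\nu$ and all $k$, the $k$-clique problem on $\nu$-vertex graphs has circuits of size $g(k)\cdot \nu^{O(1)}$, for some function $g$.*

The closest earlier results concern finite languages. Marx [14] showed that a finite Boolean language is fixed-parameter tractable if all its relations are weakly separable, and W[1]-complete otherwise. Künnemann and Marx [9] refined this to fine-grained running times. Bulatov and Marx [2] proved a dichotomy over every finite domain, for finite languages that are closed under substitution of all constants. Infinite languages were taken up by Majdoddin [12], who proved tractability with additional parameters, and membership in W[1] for several families.

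We do not use the theorem of [2], and we use that of [14] only for Corollary 2. We do borrow techniques from both papers. Branching on a violated constraint, packing small solutions by color coding, and the reduction in which an edge implies its endpoints come from [14]. Replacing a variable by a bag of copies of a chosen size comes from [2].

Our approach differs in two ways. First, we study the *supports* of the solutions of the given instance, instead of the endomorphisms of the language. This needs no bound on the arity. Second, a succinct constraint can have too many completions to branch on. We show that in this case either the language is hard, or a solution can be traded for one that does not need the branching.

The standard notions of parameterized complexity can be found in [8].

**Notation.** We write $q:=|D|$ and $[n]:=\{1,\dots,n\}$. As in [13], an assignment $A$ is the set of pairs $(v,d)$ with $A(v)=d\ne0$. So $|A|$ is its size, and every variable not mentioned is $0$. Its set of nonzero variables is $\operatorname{supp}A$. The assignment $A|_K$ keeps the pairs with $v\in K$. We write $A+B$ for the union of assignments with disjoint supports. If $B^i$ is a copy of a set of variables $B$, and $p$ is an assignment on $B$, then $p^i$ is the copy of $p$ on $B^i$.

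## 2 Formulas and Reductions

**Theorem 5.** *The following problems are W[1]-hard, for every constant $c>1$.*

1. *([7]) Given a graph whose vertices are partitioned into independent sets $U_1,\dots,U_k$, decide whether it has a $k$-clique. The parameter is $k$.*
2. *([10]) Distinguish graphs with a $k$-clique from graphs with no clique of size at least $k/c$. The parameter is $k$.*
3. *([11]) Distinguish set systems in which $t$ sets partition the universe from those in which no $ct$ sets cover it. The parameter is $t$.*

We may assume that the parameter exceeds any given constant. In the third problem we may assume that all sets are nonempty and every element lies in some set. (A partition into at most $t$ sets becomes one into exactly $2t$ nonempty sets if we add $2t$ new elements together with all their nonempty subsets. This halves $c$.)

A *formula* is a finite set of variables with a finite conjunction of constraints over $\Gamma$, whose arguments are variables or the constant $0$. The scope of a constraint may include variables on which it does not depend.

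Each of our reductions produces a formula and a target size $s$ that depends only on the parameter. If $\Gamma$ is minor-closed, this is already an instance. Otherwise we remove the constant $0$ as follows.

Every vertex or set of the input will own some variables. In a yes-instance, the exhibited solution vanishes on the variables of the unchosen vertices or sets. Before reducing, add $s+1$ isolated vertices, or $s+1$ extra copies of one set, and select a variable $z$ of each. Replace every constraint that contains $0$ by the $s+1$ constraints with $z$ in place of $0$. The exhibited solution is still a solution. Conversely, an assignment of size $s$ vanishes on some selected $z$, so if it satisfies the new constraints, then it satisfies the old ones.

A *loose pair at $v$* consists of two solutions $A$ and $A+\{(v,d)\}$.

Let $F$ be a formula with a positive integer weight $w(x)$ for each variable. The *blow-up* $F^w$ has a *bag* of $w(x)$ copies of each $x$. It is the conjunction of $F$, written on the first copies, and all formulas obtained from this one by exchanging a single variable for another copy from its bag. Its length is polynomial in the length of $F$ and the weights.

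A solution of $F$ *lifts* to a solution of $F^w$ that is constant on each bag. A solution of $F^w$ *projects* to a solution of $F$, given by the first copies. A bag is *mixed* if it contains both a zero and a nonzero variable. By construction:

$$\text{if the bag of $x$ is mixed, then the projection belongs to a loose pair of $F$ at $x$.}\tag{1}$$

**Lemma 6.** *Let the variables of $F$ be partitioned into $K^*,C_1,\dots,C_t$, and suppose that $F$ has no loose pair at a variable outside $K^*$. Call a solution* colorful *if it is nonzero on all of $K^*$ and on exactly one variable of each $C_i$. There are weights $w$ and a target $s$, computable from $|K^*|$ and $t$, such that $F^w$ has a solution of size $s$ if and only if $F$ has a colorful solution.*

*Proof.* Let $M:=|K^*|+1$ and $a:=t+1$. Give weight $1$ to the variables of $K^*$, and weight $w_i:=M(a^{t+2}+a^i)$ to those of $C_i$. Let $s:=|K^*|+\sum_i w_i$. A colorful solution lifts to a solution of size $s$.

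Conversely, take a solution of size $s$. By (1), no bag is mixed. Counting modulo $M$ shows that all of $K^*$ is nonzero. If $n_i$ bags of $C_i$ are nonzero, then
$$\sum_i n_i(a^{t+2}+a^i)=t\,a^{t+2}+\sum_i a^i.$$
The left side is too large if $\sum n_i>t$, and too small if $\sum n_i<t$. So $\sum n_i=t<a$, and the uniqueness of base-$a$ expansions gives $n_i=1$ for all $i$. ∎

## 3 Finite Obstructions

A *split formula* $(J,K,W)$ is a formula $J$ whose variables are partitioned into a *kernel* $K$ and a set $W$. For $X\subseteq W$, let $J[X]$ be $J$ with the variables of $W\setminus X$ replaced by $0$.

- The split formula is *rooted* if $A|_K$ is a solution whenever $A$ is.
- It is *rigid* if it has no loose pair at a variable of $W$.
- A *singleton* is a loose pair $A,\ A+\{(v,d)\}$ with $\operatorname{supp}A\subseteq K$ and $v\in W$.
- A *root* is a solution $\kappa$ with support exactly $K$.
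- A *petal* of a root $\kappa$ is an assignment $p$ on $W$ such that $\kappa+p$ is a solution.
- The *shadow* of $\kappa$ is the family of supports of its petals. A shadow is *maximal* if no shadow of a root properly contains it.

**Definition 7.** An *obstruction* of $\Gamma$ is any of the following.

- **(O1)** A formula on $K\cup B^1\cup\dots\cup B^m$, where the *blocks* $B^i$ are disjoint copies of a set $B$, with assignments $\kappa$ on $K$ and $p\ne\emptyset$ on $B$. The assignments $\kappa$ and $\kappa+p^i$ for $i\in[m]$ are solutions, but no solution is nonzero somewhere in every block.
- **(O2)** A rooted split formula that has no singleton and is not rigid.
- **(O3)** A rooted rigid split formula with a maximal shadow that is not closed under disjoint unions.
- **(O4)** A rooted rigid split formula with a root that has a maximal shadow $\mathcal T$ and petals $p$ and $p+r$, where $\operatorname{supp}r\notin\mathcal T$.

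**Lemma 8.** *If $\Gamma$ has an obstruction, then $p$-Size-CSP$(\Gamma')$ is W[1]-hard for some finite $\Gamma'\subseteq\Gamma$.*

*Proof.* Let $J$ be the formula of the obstruction. We use only the relations that occur in $J$.

**Case (O1).** Conjoin all formulas obtained from $J$ by permuting the blocks and replacing some blocks by $0$. The result is still an obstruction of this kind. Its solutions are closed under permuting blocks and under erasing blocks, that is, setting them to $0$.

Let $r$ be the largest number such that some solution has the same nonzero restriction on $r$ blocks. Then $1\le r<m$. Let $\pi$ be such a restriction, and let $\gamma$ be the restriction of that solution to $K$. Let $E$ be the formula with all but $r+1$ blocks replaced by $0$. Then $\gamma$, together with $\pi$ on any set of at most $r$ blocks, satisfies $E$. No solution of $E$ has the same nonzero restriction on all $r+1$ blocks.

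We reduce from Theorem 5(2) with $c:=2|B|q^{|B|}$. The variables are $K$ and a block $B^u$ for each vertex $u$. Impose $E$ on every set of $r+1$ vertices that is not a clique. Let $s:=|\gamma|+k|\pi|$. If there is a $k$-clique, then $\gamma$ with $\pi$ on the blocks of the clique is a solution of size $s$.

Conversely, a solution of size $s$ has at least $(k-|K|)/|B|$ nonzero blocks. For large $k$, at least $k/c\ge r+1$ of them carry the same restriction. Their vertices form a clique, since otherwise a copy of $E$ is violated.

**Case (O2).** Choose a loose pair $A,\ A+\{(v,d)\}$ with $v\in W$ and $|A|$ minimum. Let $K_0:=K\cap\operatorname{supp}A$ and $P:=W\cap\operatorname{supp}A$. As there is no singleton, $P\neq\emptyset$. Let $J_0(K_0,P,v)$ be $J$ with all other variables replaced by $0$.

We reduce from $p$-Clique. The formula $F$ has the variables $K_0$, a copy $P^u$ for each vertex $u$, and a variable $y_e$ for each edge $e$. It consists of $J_0(K_0,P^u,0)$ for all $u$, and of $J_0(K_0,P^u,y_e)$ for all $u\in e$. Give the variables of each $P^u$ the weight $M:=|K_0|+\binom k2+1$, and all others the weight $1$. Let $s:=kM|P|+M-1$.

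Given a $k$-clique, use the values of $A$ on $K_0$ and on the vertices of the clique, and the value $d$ on its edges. Since $J$ is rooted, this satisfies $F$. Its lift has size $s$.

Conversely, take a solution of $F^w$ of size $s$. By (1), a mixed bag for a copy of $x\in P$ would give a loose pair of $J$ at $x$, whose smaller member is supported in $\operatorname{supp}A\setminus\{x\}$. This contradicts the choice of $A$, so no bag is mixed. Likewise, if $y_e\ne0$ and $u\in e$, then we obtain a loose pair at $v$, so all bags of $P^u$ are nonzero.

Counting modulo $M$, at least $M-1$ variables of weight $1$ are nonzero. So at least $\binom k2$ edges have $y_e\ne0$, and at most $k$ vertices have all their bags nonzero. These vertices form a $k$-clique.

**Anchors.** In the remaining two cases, let $\mathcal T$ be the maximal shadow. Let $H_{\mathcal T}$ be the conjunction of the formulas $J[X]$ for $X\in\mathcal T$, each written on $K$ and a fresh copy of $X$. A solution of $H_{\mathcal T}$ that is nowhere zero restricts on $K$ to a root whose shadow contains $\mathcal T$. By maximality:

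$$\text{the nowhere-zero solutions of $H_{\mathcal T}$ restrict on $K$ to exactly the roots with shadow $\mathcal T$.}\tag{2}$$

Call a nonempty member of $\mathcal T$ *irreducible* if it has no partition into two or more nonempty members of $\mathcal T$. Every member of $\mathcal T$ is a disjoint union of irreducible ones.

**Case (O3).** There are disjoint irreducible sets $X_1,\dots,X_m$ whose union is not in $\mathcal T$. A *context* is a root $\kappa$ with shadow $\mathcal T$, together with petals $p_1,\dots,p_m$ such that $\operatorname{supp}p_i=X_i$. Its *complex* is the family of all $Q\subseteq[m]$ such that $\kappa+\sum_{i\in Q'}p_i$ is a solution for every $Q'\subseteq Q$.

Choose a context whose complex $\Delta$ is maximal under inclusion. Then $\Delta$ contains all one-element sets, but not $[m]$. Let $Q_0$ be a minimal set outside $\Delta$. We may assume $1,2\in Q_0$.

We reduce from Theorem 5(1). Let $K^*$ consist of the variables of $H_{\mathcal T}$ together with $X_3\cup\dots\cup X_m$. Each vertex $u$ gets copies $X_1^u$ and $X_2^u$. Let $J_Q(u,u')$ be $J[\bigcup_{i\in Q}X_i]$, with $X_1^u$ in place of $X_1$ and $X_2^{u'}$ in place of $X_2$. The formula $F$ is the conjunction of

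- $H_{\mathcal T}$,
- $J_Q(u,u')$ for all $Q\in\Delta$ and all vertices $u,u'$, and
- $J_{Q_0}(u,u')$ for all distinct nonadjacent vertices $u,u'$.

For each $j\in[k]$ and $x\in X_1\cup X_2$, form the class $\{x^u: u\in U_j\}$. Since $J$ is rigid, the formulas $J_{\{1\}}$ and $J_{\{2\}}$ exclude loose pairs outside $K^*$. So Lemma 6 applies.

Given a $k$-clique, use the chosen context, with $p_1$ and $p_2$ on the vertices of the clique, and extend to $H_{\mathcal T}$ by (2). Each $J_{Q_0}(u,u')$ then sees the petals of a proper subset of $Q_0$. So we have a colorful solution.

Conversely, take a colorful solution. By (2), its restriction to $K$ is a root with shadow $\mathcal T$. Fix $j$. The supports on the copies $X_1^u$ with $u\in U_j$ belong to $\mathcal T$ and partition $X_1$. As $X_1$ is irreducible, there is a vertex $u_j\in U_j$ with $X_1^{u_j}$ entirely nonzero. Similarly, there is $u'_j\in U_j$ with $X_2^{u'_j}$ entirely nonzero.

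For any $i,j$, the values on $K,X_1^{u_i},X_2^{u'_j},X_3,\dots,X_m$ form a context whose complex contains $\Delta$. If $u_i$ and $u'_j$ were distinct and nonadjacent, this complex would also contain $Q_0$, contrary to the choice of $\Delta$. Hence $u_j=u'_j$ for all $j$, and these vertices form a clique.

**Case (O4).** By the previous case, we may assume that $\mathcal T$ is closed under disjoint unions. Over all roots with shadow $\mathcal T$, choose $p,r$ as in (O4) with $|p|+|r|$ minimum. Let $Y:=\operatorname{supp}p$ and $Z:=\operatorname{supp}r$. Both are nonempty, since $Z\notin\mathcal T$.

We again reduce from Theorem 5(1). Let $K^*$ be the variables of $H_{\mathcal T}$. Each vertex $u$ gets a copy $Y^u$, and each edge $e$ a copy $Z^e$. The formula $F$ is the conjunction of $H_{\mathcal T}$, of $J[Y]$ on each $Y^u$, and of $J[Y\cup Z]$ on $Y^u\cup Z^e$ for all $u\in e$. There is a class $\{y^u:u\in U_j\}$ for each $j$ and $y\in Y$. There is a class $\{z^e: e\text{ joins }U_i\text{ and }U_j\}$ for each $i<j$ and $z\in Z$. By rigidity, Lemma 6 applies.

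A $k$-clique gives a colorful solution, with $p$ on its vertices and $r$ on its edges.

Conversely, take a colorful solution. Its restriction to $K$ is a root with shadow $\mathcal T$. For $i<j$, the supports on the copies $Z^e$ between $U_i$ and $U_j$ partition $Z$. Since $Z\notin\mathcal T$, the support for some such edge $e$ is not in $\mathcal T$. For either endpoint $u$ of $e$, the values on $Y^u$ and $Z^e$ satisfy the condition in (O4). By minimality, $Y^u$ is entirely nonzero. Each $U_j$ has at most one vertex with this property, so these vertices form a $k$-clique. ∎

## 4 An Algorithm for Languages without Obstructions

Fix $k$. Let $(J,K,W)$ be a split formula, and let $\kappa$ be an assignment with support exactly $K$, where $|K|\le k$. It need not be a solution.

A *completion* of $\kappa$ for a constraint $\mathcal C$ is an assignment $p$, supported on the variables of $W$ in the scope of $\mathcal C$, such that $\kappa+p$ satisfies $\mathcal C$ and has size at most $k$.

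Let $L$ be the largest set of pairs $(v,d)$, with $v\in W$ and $d\ne0$, that has the following property. For every $(v,d)\in L$ and every constraint with $v$ in its scope, there is a completion $p$ with $(v,d)\in p\subseteq L$. We call $L$, its elements and its subsets *live*. If $B\supseteq\kappa$ is a solution of size at most $k$, then $B\setminus\kappa$ has this property, so it is live.

For $\theta\in\{1,2,\dots,\infty\}$, we say that $\kappa$ is *$\theta$-saturated* if every constraint violated by $\kappa$ has $\theta$ live completions with pairwise disjoint supports. In particular, $\kappa$ is $\infty$-saturated if and only if it is a solution.

**Procedure Branch$(J,\kappa)$.** The kernel is $\operatorname{supp}\kappa$. Compute $L$ by repeatedly deleting pairs that violate the property. For each constraint violated by $\kappa$, greedily collect live completions with disjoint supports, until there are $\theta$ of them or no further one exists.

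- If $\theta$ is reached for every violated constraint, report *saturated*.
- Otherwise, take one constraint for which it is not reached. Return the *children* $\kappa+\{(v,d)\}$, for all $d\ne0$ and all $v$ in the supports of the completions collected for it.

In the second case, every solution $B\supseteq\kappa$ of size at most $k$ contains a child. Indeed, $B$ provides a nonempty live completion, whose support must meet one of the collected supports.

The procedure only searches for satisfying assignments of size at most $k$ with a prescribed set of allowed values for each variable. This takes polynomial time, by scanning a list or by finding a shortest path in a diagram.

To stop branching at a saturated assignment, we need the following property of $\Gamma$.

> **Property R$(k,\theta)$.** Let $(J,K,W)$ have no singleton, and let $\kappa$ be $\theta$-saturated. Let $F_0$ be any formula whose variables include $K$, and which has a nowhere-zero solution containing $\kappa$. Then $F_0$ has a nowhere-zero solution whose restriction to $K$ is a solution of $J$.

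Property R$(k,\infty)$ always holds, because then $\kappa$ itself is a solution of $J$. We treat finite $\theta$ in Section 6.

Given an instance $I$ with variables $V$, the algorithm calls Search$(\emptyset)$. It rejects if no call accepts.

**Procedure Search$(\kappa)$.** Let $K:=\operatorname{supp}\kappa$.

1. If $|K|=k$, accept if $\kappa$ is a solution, and otherwise return.
2. For each solution $\gamma$ supported in $K$ and each $d\ne0$, let $S_{\gamma,d}$ be the set of all $v\notin K$ such that $\gamma+\{(v,d)\}$ is a solution. If some $|S_{\gamma,d}|\ge k$, accept. Otherwise let $S$ be the union of these sets, and call Search$(\kappa+\{(v,d)\})$ for all $v\in S$ and $d\neq0$.
3. Let $I_S$ be $I$ with the variables of $S$ replaced by $0$, and let $W:=V\setminus(K\cup S)$. Run Branch$(I_S,\kappa)$. Unless it reports *saturated*, call Search on each child and return.
4. Let $J:=I_S\wedge I_S[\emptyset]$. Do the following for each root $\kappa'$ of $(J,K,W)$.
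   - For every $v\in W$ and $d\ne0$, start from $\kappa'+\{(v,d)\}$ and apply Branch$(J,\cdot)$ recursively to all children. Whenever one of these assignments $A$ is a solution of $J$, add $\operatorname{supp}A\setminus K$ to a list $\mathcal L(\kappa')$.
   - Look for pairwise disjoint members of $\mathcal L(\kappa')$ whose union $X$ has size $k-|K|$. If they exist, take one such $X$, try all assignments with support $K\cup X$, and accept if one is a solution.

**Lemma 9.** *Suppose that $\Gamma$ has no obstruction and has Property R$(k,\theta)$. Let $b\ge1$ bound the number of satisfying assignments of size at most $k$ of each constraint of $I$, counted on its scope. Then the algorithm decides whether $I$ has a solution of size $k$, in time*
$$f_0(k)\cdot\min(\theta,b)^{2k}\cdot N^{O(1)},$$
*where $f_0$ is computable. This holds both for lists and for decision diagrams.*

*Proof.* The algorithm inspects only assignments of size at most $k$. So in the case of diagrams we may argue about the promised constraints.

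*Running time.* Let $\beta:=\min(\theta,b)$. Branch returns at most $\beta kq$ children, and $|S|\le kq^{k+1}$. All recursions have depth at most $k$. Up to computable functions of $k$, there are $\beta^k$ calls of Search, and each meets at most $N\beta^k$ assignments in Step 4. The disjoint members of $\mathcal L(\kappa')$ are found by color coding [1]: run through a $k$-perfect family of $2^{O(k)}\log N$ colorings of $V$ with $k$ colors, and use dynamic programming over sets of colors.

*Soundness.* Only Step 2 accepts without having found a solution. Let $v_1,\dots,v_k\in S_{\gamma,d}$ be distinct. In $I$, replace all variables outside $K\cup\{v_1,\dots,v_k\}$ by $0$, and conjoin all versions of the result in which some of the $v_i$ are replaced by $0$. This formula has the solutions $\gamma$ and $\gamma+\{(v_i,d)\}$.

As (O1) does not occur, the formula has a solution that is nonzero on all $v_i$. Erasing the $v_i$ one at a time gives solutions of $I$. Their sizes decrease in steps of one, from at least $k$ to at most $|K|<k$. So one of them has size $k$.

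*Completeness.* Let $B$ be a solution of size $k$, and suppose that Steps 1 and 2 never accept. Consider a call Search$(\kappa)$ with $\kappa\subseteq B$ and $|\kappa|$ maximum. Then $|\kappa|<k$, the solution $B$ vanishes on $S$, and Step 3 reports *saturated*. By the definition of $S$, the split formula $(I_S,K,W)$ has no singleton.

Apply Property R to $I_S$ and $\kappa$, with $F_0:=I_S[X_B]$, where $X_B:=\operatorname{supp}B\setminus K$. We obtain a solution with support $K\cup X_B$ whose restriction to $K$ is also a solution. So $X_B$ lies in a shadow of $(J,K,W)$, and hence in a maximal shadow $\mathcal T$. Let $\kappa'$ be a root with shadow $\mathcal T$.

The split formula $(J,K,W)$ is rooted and has no singleton. As (O2) does not occur, it is rigid. As (O3) does not occur, $\mathcal T$ is closed under disjoint unions. Clearly $\mathcal L(\kappa')\subseteq\mathcal T$.

We claim that $\mathcal L(\kappa')$ contains every irreducible $X\in\mathcal T$ with $|X|\le k-|K|$. Let $p$ be a petal of $\kappa'$ with support $X$. Start the branching of Step 4 from a pair of $p$, and always move to a child contained in $\kappa'+p$. This ends in a $\theta$-saturated assignment $\kappa''\subseteq\kappa'+p$ with support $K\cup X_0$, where $\emptyset\ne X_0\subseteq X$.

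By rigidity, $(J,K\cup X_0,W\setminus X_0)$ has no singleton. Apply Property R to it and to $\kappa''$, with $F_0:=H_{\mathcal T}\wedge J[X]$. By (2), we obtain a root with shadow $\mathcal T$ and a petal $p'$ of it with support $X$, such that $p'|_{X_0}$ is a petal too. Thus $X_0\in\mathcal T$. As (O4) does not occur, also $X\setminus X_0\in\mathcal T$. Irreducibility gives $X_0=X$. So $\kappa''=\kappa'+p$ is a solution, and the claim follows.

Now $X_B$ is a disjoint union of irreducible members of $\mathcal T$. Hence Step 4 finds some union $X$ of size $k-|K|$ for $\kappa'$. Whichever union it finds lies in $\mathcal T$, so there is a solution with support $K\cup X$, and the algorithm accepts. ∎

## 5 $p$-Size-CSP$(\Gamma)$ is Tractable or W[1]-complete

It remains to handle wide languages. A *$c$-selector with $n$ blocks* is a relation on $K\cup B^1\cup\dots\cup B^n$, where $|K|,|B|\le c$, such that

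- for some $\kappa$ on $K$ and some $p\ne\emptyset$ on $B$, it contains $\kappa+p^i$ for every $i\in[n]$, and
- each of its tuples has at most $c$ nonzero blocks.

Let $h(k):=(k+1)!\,(2kq^{k+1})^k$.

**Lemma 10.** *Let $c\ge k\ge1$. Suppose that a relation has at most $n^c$ tuples, and that more than $h(k)\,n^{2k}$ of them have size at most $k$. Then it has a minor that is a $c$-selector with $n$ blocks.*

*Proof.* Let $m:=2n^2$ and $t:=mkq^{k+1}$. More than $k!\,t^k$ of the small tuples have the same size. View them as sets of pairs. By the sunflower lemma [6], some $t$ of them have the form $\kappa+p_1,\dots,\kappa+p_t$, where the $p_i$ are nonempty, of equal size, and pairwise disjoint as sets of pairs.

A variable lies in the support of at most $q-1$ of the $p_i$. So we can greedily choose $t/(kq)=mq^k$ of them with pairwise disjoint supports. Order each support. At least $m$ of the chosen $p_i$ have the same sequence of values. Take $m$ of their supports as blocks, and $\operatorname{supp}\kappa$ as $K$.

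Keep $K$ and $n$ random blocks, and set all other coordinates to $0$. A tuple with more than $c$ nonzero blocks survives with probability at most $(n/m)^{c+1}$. Since $n^c(n/m)^{c+1}<1$, for some choice no such tuple survives. ∎

Let $\Gamma$ be wide, with constants $k$ and $\varepsilon$. Choose an integer $c>\max(k,2k/\varepsilon)$, and let $n:=\lceil\|R\|^{1/c}\rceil$. For large $R$ we have $h(k)n^{2k}<\|R\|^\varepsilon$. So Lemma 10 gives:

$$\text{for infinitely many $n$, some $R\in\Gamma$ with $\|R\|\le n^c$ has a $c$-selector with $n$ blocks as a minor.}\tag{3}$$

**Lemma 11.** *Suppose that $\Gamma$ has no obstruction. Let a $c$-selector with $n\ge c(c+1)$ blocks be given as a minor of $R\in\Gamma$. Then the instances of Theorem 5(3) with gap $2c$, with $t>c$ and with at most $n$ sets can be transformed into equivalent formulas over $\{R\}$ with target $s\le 2ct$. For fixed $c$, the time is polynomial in $\|R\|$ and the length of the instance.*

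*Proof.* For every two ordered $c$-tuples of distinct blocks, choose a permutation of the blocks that takes the first to the second. Let $\Sigma$ be the conjunction of the selector permuted in these at most $n^{2c}$ ways.

A solution of $\Sigma$ has at most $c$ nonzero blocks. So its image under any permutation of the blocks equals its image under a chosen one. Therefore the solutions of $\Sigma$ are closed under permuting blocks. They include all $\kappa+p^i$.

Introduce the variables $K$ and one block for each set. For each element of the universe, impose $\Sigma$ on $K$ and the blocks of the sets containing it, filling the other blocks with $0$. Let $s:=|\kappa|+t|p|$. If $t$ sets partition the universe, then $\kappa$ with $p$ on their blocks is a solution of size $s$.

Conversely, take a solution of size $s$, and let $\gamma$ be its restriction to $K$. Since $s>|K|$, some block is nonzero. So $\Sigma$ has a solution $\gamma+\mu$, where $\mu$ has between $1$ and $c$ nonzero blocks.

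Suppose that $\gamma$ also satisfies $\Sigma$. Form $c+1$ groups of $c$ blocks, and replace the remaining blocks by $0$. By symmetry, $\mu$ can be placed in any one group, in the same way for each group. No solution is nonzero in every group. This is an obstruction (O1), a contradiction.

So $\gamma$ violates $\Sigma$, and every element lies in a set with a nonzero block. These at most $s\le2ct$ sets cover the universe. ∎

We can now prove the results about listed tuples.

*Proof of Theorem 4.* Suppose that $\Gamma$ has no obstruction and is not wide. Taking $\varepsilon=1/k$ in the definition of wide, we may choose $b\le g(k)+N^{1/k}$ for some function $g$. Lemma 9 with $\theta=\infty$ shows that the problem is tractable.

If $\Gamma$ has an obstruction, the second claim follows from Lemma 8. So let $\Gamma$ be wide and have no obstruction.

Theorem 5(3) turns the $k$-clique problem on $\nu$ vertices into an instance of length at most $g'(k)\nu^a$, for some function $g'$ and constant $a$. For each $n$ in (3), let $\nu:=\lfloor n^{1/(a+1)}\rfloor$. If $\nu$ exceeds a bound depending only on $k$, then this instance has at most $n$ sets, including the extra sets of Section 2. We hard-wire $R$ and its minor, apply Lemma 11, and simulate the assumed algorithm. For the remaining $k$, exhaustive search gives a circuit whose size is bounded in terms of $k$. ∎

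*Proof of Theorem 1.* The problem is in W[1] by [13, Theorem 1]. If $\Gamma$ has an obstruction, it is W[1]-hard by Lemma 8. If $\Gamma$ has no obstruction and is not wide, it is tractable by Theorem 4. A finite language is never wide, and for it $b$ is a constant. So from now on let $\Gamma$ be minor-closed and without obstruction.

Suppose that $\Gamma$ is wide. By (3), it contains $c$-selectors with arbitrarily many blocks. We may assume that they share $K,B,\kappa$ and $p$. We must be able to construct them efficiently.

Color each set of $c$ blocks by the relation that remains when all other blocks are set to $0$. There are finitely many colors. By Ramsey's theorem and closure under minors, there is one color such that, for every $n\ge c$, the language contains a selector with $n$ blocks in which all $c$-sets have this color. Every tuple is supported in $K$ and some $c$ blocks, so the color determines this selector. Its tuples can therefore be listed in time polynomial in $n$, and Lemma 11 gives an fpt-reduction.

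Finally, suppose that $\Gamma$ is decidable and not wide. Given $k\ge1$, let $c:=2k^2$. A $c$-selector $R$ with $n$ blocks has $\|R\|=O(n^{c+1})$ and at least $n$ tuples of size at most $2c$. So for some $n_0$, the language contains no $c$-selector with $n_0$ blocks, and hence none with more. Such an $n_0$ can be found by search. Lemma 10 with $n:=\lceil N^{1/c}\rceil$ shows that we may take
$$b\le n_0^c+4^kh(k)N^{1/k}.$$
By Lemma 9, the function $f$ is computable. ∎

*Proof of Corollary 2.* A relation that is not weakly separable gives hardness by [14]. Each of the three families makes $\Gamma$ wide, and hence hard by the proof of Theorem 1.

Now let all relations be weakly separable. If $\Gamma$ has an obstruction, then a finite sublanguage is W[1]-hard by Lemma 8 and fixed-parameter tractable by [14]. Then FPT $=$ W[1], and the problem is tractable by [13]. So it suffices to show that if $\Gamma$ is wide, then it contains one of the families.

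Take $c$-selectors in $\Gamma$ with arbitrarily many blocks. Identify $\operatorname{supp}\kappa$, if it is nonempty, to one variable $z$. Identify each $\operatorname{supp}p^i$ to one variable $x_i$, and set all other coordinates to $0$. By Ramsey's theorem, we may assume that membership of a tuple depends only on $z$ and on $\sum_i x_i\le c$, in the same way for all these relations.

Suppose that some tuple has $\sum_i x_i>0$, and $z$ is $0$ or absent. Set $z$ to $0$, let $j$ be the largest possible value of $\sum_i x_i$, and identify the $x_i$ in groups of $j$, setting leftover ones to $0$. The result contains all tuples of size $1$ and no larger ones. Weak separability excludes the zero tuple. We obtain the first family.

Otherwise $z=0$ forces all $x_i$ to be $0$. Group the $x_i$ by the largest sum that is possible with $z=1$. In the result, the tuples with $z=1$ are exactly those with $\sum_i x_i=1$, again by weak separability. We obtain the second family if the zero tuple is present, and the third if it is not. ∎

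## 6 $p$-Succinct-Size-CSP$(\Gamma)$ is Tractable or W[1]-hard

In this section $\Gamma$ is minor-closed. A diagram can accept many small assignments, so we need Lemma 9 with a threshold $\theta$ that depends only on $k$.

For $A\subseteq D\setminus\{0\}$, consider the set of variables $Y:=A\times[k]$. Let $\pi$ be the assignment that gives $(a,j)$ the value $a$. A *pattern* consists of such a set $A$, a set $K$ of at most $k$ variables, an assignment $\kappa$ on $K$, and a set $\rho$ of assignments on $K\cup Y$.

An *$n$-fold inflation* of the pattern is a single constraint on $K\cup Y^1\cup\dots\cup Y^n$, with the constant $0$ allowed, such that

- $\kappa+\pi^i$ satisfies it for every $i\in[n]$, and
- its satisfying assignments supported in $K\cup Y^1$ are exactly those of $\rho$.

Setting the last block to $0$ turns an $(n+1)$-fold inflation into an $n$-fold one. For fixed $k$ there are finitely many patterns, up to renaming. So there is a number $\theta(k)>k$ such that every pattern with a $(\theta(k)-k)$-fold inflation has $n$-fold inflations for all $n$.

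**Lemma 12.** *Suppose that $\Gamma$ has no obstruction, and that Property R$(k,\theta(k))$ fails for some $k$. Then $p$-Succinct-Size-CSP$(\Gamma)$ is W[1]-hard, under a reduction with advice that depends only on the parameter.*

*Proof.* Fix a counterexample $(J,K,W),\kappa,F_0$. Let $K^*$ be the set of variables of $F_0$, with those outside $K$ renamed to be fresh. Thus:

$$\text{no nowhere-zero solution of $F_0$ restricts on $K$ to a solution of $J$.}\tag{4}$$

In particular, $\kappa$ violates some constraint of $J$. As $\kappa$ is saturated, there are live pairs. Let $A$ be the set of values that occur in live pairs, and define $Y$ and $\pi$ as above.

A *placement* of a live completion $p$ for a constraint $\mathcal C$ is an injection $\iota:\operatorname{supp}p\to Y$ with $\pi(\iota(v))=p(v)$ for all $v$. Since $|p|\le k$, placements exist, and we may prescribe the image of one variable. Let $\mathcal C^\iota$ be $\mathcal C$ with each $v\in\operatorname{supp}p$ replaced by $\iota(v)$, and all other variables of $W$ replaced by $0$. It is satisfied by $\kappa+\pi$.

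Suppose that $\kappa$ violates $\mathcal C$. By saturation, there are $\theta(k)-k$ live completions whose supports are disjoint from each other and from that of $p$. Place $p$ in $Y^1$ by $\iota$, and place each of the others in a block of its own. This gives an inflation of the pattern defined by $\mathcal C^\iota$. By the choice of $\theta(k)$, this pattern has inflations with any number of blocks.

*The formula.* Let $M:=|K^*|+1$. We reduce from Theorem 5(3), with parameter $t$ and gap $c:=|K^*|+M|Y|$. The formula $F$ has the variables $K^*$ and a block $Y^T$ for each set $T$. It is the conjunction of the following.

- **(a)** The formula $F_0$.
- **(b)** For each constraint $\mathcal C$ of $J$ satisfied by $\kappa$: the constraint $\mathcal C$ with $W$ replaced by $0$, and $\mathcal C^\iota$ on every block, for every placement $\iota$ of a live completion.
- **(c)** For each constraint $\mathcal C$ of $J$ violated by $\kappa$, each placement $\iota$ of a live completion, each element $u$ and each set $T\ni u$: an inflation of $\mathcal C^\iota$ on the blocks of all sets containing $u$, with $Y^T$ as the first block.

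Give weight $1$ to $K^*$ and weight $M$ to all block variables. The output is $F^w$, with target $s:=|K^*|+tM|Y|\le ct$.

*Rigidity.* Let $F':=F\wedge J[\emptyset]$, with kernel $K^*$. When all blocks are $0$, the constraints in (b) and (c) become constraints of $J[\emptyset]$. So $F'$ is rooted.

We claim that $F'$ has no singleton. Suppose that a solution has exactly one nonzero block variable $y=(a,j)\in Y^T$, with value $d$. Its restriction $\gamma$ to $K$ is a solution of $J$. Take a live pair $(v,a)$. Every constraint $\mathcal C$ of $J$ with $v$ in its scope has a live completion containing $(v,a)$, and a placement that sends $v$ to $y$. By (b), or by (c) with any $u\in T$, the assignment $\gamma+\{(v,d)\}$ satisfies $\mathcal C$. It satisfies the other constraints of $J$ because $\gamma$ does. So $J$ has a singleton, a contradiction.

As (O2) does not occur, $F'$ is rigid.

*Correctness.* Suppose that $t$ sets partition the universe. Take the nowhere-zero solution of $F_0$ that contains $\kappa$, and put $\pi$ on the blocks of these sets. Every constraint in (c) sees exactly one copy of $\pi$. So this satisfies $F$, and its lift has size $s$.

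Conversely, take a solution of $F^w$ of size $s$, and let $\gamma$ be its restriction to $K$. Suppose that $\gamma$ is a solution of $J$. By (1), a mixed bag would then give a loose pair of $F'$ at a block variable. So no bag is mixed. Counting modulo $M$, all of $K^*$ is nonzero, which contradicts (4).

Hence $\gamma$ violates a constraint $\mathcal C$ of $J$. By (b), $\kappa$ also violates $\mathcal C$. By (c), every element lies in a set whose block is nonzero in the projection. These at most $s\le ct$ sets cover the universe.

*The diagrams.* The constraints in (a) and (b) come from a fixed finite list. For each of the finitely many patterns in (c), we need small diagrams that agree with inflations on all assignments of size at most $s$.

Take an inflation with very many blocks. For each $j\le s$, color each set of $j$ blocks other than the first. Its color is the relation on $K$, $Y^1$ and these blocks that remains when the other blocks are set to $0$. By Ramsey's theorem, there is a sequence of colors, one for each $j$, such that for every $n$ some $n$-fold inflation uses only these colors. This sequence, for each pattern, is the advice.

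For such an inflation, whether an assignment of size at most $s$ satisfies it depends only on the values on $K\cup Y^1$ and on the sequence of nonzero restrictions to the other blocks. A diagram can remember this information with a width bounded in terms of $s$. Given the advice, it can be constructed in time $g(s)\cdot n^{O(1)}$ for some function $g$. ∎

*Proof of Theorem 3.* If $\Gamma$ has an obstruction, then Lemma 8 gives hardness, since finitely many relations have diagrams of bounded size. Suppose that it has none. If Property R$(k,\theta(k))$ fails for some $k$, then Lemma 12 gives hardness. Otherwise the algorithm of Section 4, with the advice $\theta(k)$, solves the problem in time $f_0(k)\,\theta(k)^{2k}N^{O(1)}$ by Lemma 9. ∎

## References

[1] N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42(4):844–856, 1995.

[2] A. A. Bulatov and D. Marx. Constraint satisfaction parameterized by solution size. *SIAM Journal on Computing*, 43(2):573–616, 2014.

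[3] M. Cesati. Perfect Code is W[1]-complete. *Information Processing Letters*, 81(3):163–168, 2002.

[4] R. G. Downey and M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141(1–2):109–131, 1995.

[5] R. G. Downey, M. R. Fellows, A. Vardy, and G. Whittle. The parametrized complexity of some fundamental problems in coding theory. *SIAM Journal on Computing*, 29(2):545–570, 1999.

[6] P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35:85–90, 1960.

[7] M. R. Fellows, D. Hermelin, F. Rosamond, and S. Vialette. On the parameterized complexity of multiple-interval graph problems. *Theoretical Computer Science*, 410(1):53–61, 2009.

[8] J. Flum and M. Grohe. *Parameterized Complexity Theory*. Springer, 2006.

[9] M. Künnemann and D. Marx. Finding small satisfying assignments faster than brute force: A fine-grained perspective into Boolean constraint satisfaction. In *Proceedings of CCC*, 2020. arXiv:2005.11541.

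[10] B. Lin. Constant approximating $k$-clique is W[1]-hard. In *Proceedings of STOC*, 2021.

[11] Y. Liu, Y. Chen, S. Li, B. Lin, and X. Zheng. On Average Baby PIH and its applications. In *Proceedings of STACS*, 2025.

[12] R. Majdoddin. Parameterized complexity of CSP for infinite constraint languages. arXiv:1706.10153, 2017.

[13] R. Majdoddin. Uniform CSP parameterized by solution size is in W[1]. arXiv:1810.04190, 2018.

[14] D. Marx. Parameterized complexity of constraint satisfaction problems. *Computational Complexity*, 14(2):153–183, 2005.
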